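# A Direct Proof of Asymptotic Normality and Efficiency Gain for Envelope Regression with Normal Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Cook and Zhang (2015) showed that, in a regular likelihood-based regression with normal predictors and orthogonal nuisance parameters, the envelope estimator is asymptotically normal with an explicit covariance matrix no larger than that of the standard estimator. In their setting the envelope has known dimension and reduces both the predictor covariance and the asymptotic covariance of the standard estimator. We give a short, self-contained proof in the same setting, including their decomposition of the covariance. Minimality of the envelope gives $\sqrt n$-consistency, and the limiting distribution follows by linearizing one cross-correlation matrix and completing a square. The theory of overparameterized models, with its Jacobians and generalized inverses, is not needed.

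**Key Words:** Canonical correlations; Generalized linear models; Reducing subspaces.

## 1 Introduction

Predictor envelopes aim to estimate regression coefficients more precisely by linking them to the covariance structure of the predictors. We consider independent copies $(Y_i,X_i)$, $i=1,\ldots,n$, of a pair $(Y,X)$ with

$$Y\mid X\sim g(\,\cdot\mid\alpha,\beta^TX),\qquad X\sim N_p(\mu,\Sigma),\quad \Sigma>0, \tag{1.1}$$

where $g$ is a density or mass function, $\beta\in\mathbb R^p$ is of interest and $\alpha$ is a nuisance vector. The true value of $\theta=(\alpha,\beta)$ is $\theta_t=(\alpha_t,\beta_t)$. The main theorem of Cook and Zhang (2015, Proposition 4) gives the limiting distribution of the envelope estimator of $\beta$ in this model, and the purpose of this article is to prove it more simply. We recall envelopes in Section 1.1, illustrate the idea in Section 1.2, and review earlier proofs in Section 1.3.

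### 1.1 Predictor envelopes

**Definition 1.** *(Cook, Li and Chiaromonte 2010) A subspace reduces a symmetric matrix $K$ if $K$ maps it into itself. For $K>0$, the envelope $\mathcal E_K(b)$ is the intersection of all subspaces that reduce $K$ and contain $b$.*

Let $\mathcal E=\mathcal E_\Sigma(\beta_t)$, and assume that $u=\dim(\mathcal E)$ is known. Fix an orthogonal matrix $(\Gamma,\Gamma_0)$ with $\mathrm{span}(\Gamma)=\mathcal E$. Then

$$\beta_t=\Gamma\eta,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T,$$

where $\eta\in\mathbb R^u$, $\Omega>0$ and $\Omega_0>0$. We take $0<u<p$, since the envelope estimator is $0$ when $u=0$ and is the standard estimator when $u=p$.

### 1.2 A bivariate illustration

An informal calculation shows what to expect. Let $\beta_t=(\eta,0)^T$ with $\eta\ne0$, let $\Sigma=\mathrm{diag}(\omega,\omega_0)$, and suppose that the standard estimator has asymptotic covariance $\mathrm{diag}(v,v_0)$. Turning the envelope through a small angle $\varphi$ has two effects. It moves the second coefficient by about $\eta\varphi$, and it creates a correlation of about $(\omega_0-\omega)\varphi/\sqrt{\omega\omega_0}$ between the rotated predictors. The regression measures the first effect with asymptotic variance $v_0$, and the sample correlation independently measures the second with asymptotic variance $1$. The information about $\varphi$ is therefore

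$$M=\eta^2/v_0+(\omega_0-\omega)^2/(\omega\omega_0),$$

and the second coefficient is estimated with asymptotic variance $\eta^2/M\le v_0$. Our proof makes this calculation rigorous in every dimension.

### 1.3 Overview of available proofs

Cook and Zhang (2015) follow Cook et al. (2010) and Cook, Helland and Su (2013). They form the Jacobian $H$ of the overparameterized map from $(\alpha,\eta,\Gamma,\Omega,\Omega_0)$ to $(\alpha,\beta,\Sigma)$, using expansion and contraction matrices. They then apply the covariance formula $H(H^T\mathcal IH)^\dagger H^T$, where $\mathcal I$ is the full information matrix, which rests on Shapiro's (1986) theory. Replacing $H$ by another matrix with the same span splits the formula into five terms. For the evaluation of these terms, and for the interpretation of the cost of estimating the envelope, they refer to calculations in Cook et al. (2010).

The later derivations of such covariances that we know of go through the same formula. Examples are Zhou, Cook and Zou (2020) for Huber regression and Osumi, Okazaki and Kawano (2026) for grouped data, both of which restrict the parameters to a compact set. Su et al. (2016) obtained $\sqrt n$-consistency of a sparse envelope estimator by a second-order expansion of its objective function near the true subspace, which is the earlier argument closest in spirit to ours. Zhu and Su (2020) extended sparse envelopes to generalized linear models.

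Several of our ingredients are known. The determinant identity (3.1) goes back to Wilks (1935) and Hotelling (1936). We use the standard coordinates on a Grassmannian, which Cook, Forzani and Su (2016) employed for computing envelopes. The map $A\mapsto\Omega_0A-A\Omega$ is familiar from the perturbation theory of invariant subspaces (Stewart 1973). Our use of minimality is akin to the description of an envelope as a Krylov space (Helland 1990; Cook et al. 2013). Comparing an estimator with the maximizer of an approximating quadratic is a standard device (van der Vaart 1998, proof of Theorem 5.23). Our contribution is to combine these ideas into a short, complete proof that uses no result from the envelope literature.

### 1.4 Organization and notation

Section 2 gives the assumptions and defines the estimators. Section 3 states the asymptotic results and Section 4 discusses the argument. All proofs are in the Supplement that follows the references.

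We write $P=\Gamma\Gamma^T$ and $Q=\Gamma_0\Gamma_0^T$. The sample covariance matrix of the predictors, with divisor $n>p$, is $S$. For a semi-orthogonal $G\in\mathbb R^{p\times u}$, $G_0$ is any matrix that makes $(G,G_0)$ orthogonal. The Frobenius norm is $\|\cdot\|$, the determinant is $|\cdot|$, and avar denotes the covariance matrix of a limiting normal distribution. We use the identity $\mathrm{vec}(ABC)=(C^T\otimes A)\mathrm{vec}(B)$.

## 2 Envelope regression

### 2.1 The conditional likelihood

Let $C_n(\theta)=\sum_i\log g(Y_i\mid\alpha,\beta^TX_i)$, and let $\widehat\beta$ be the standard estimator obtained by maximizing $C_n$. Cook and Zhang (2015) rely on the usual regularity conditions for maximum likelihood without listing them. We use them in the following form, with $\theta_t$ an interior point of the parameter space.

**(C1)** The score $s=(s_\alpha,s_\beta)$ of one observation at $\theta_t$ satisfies $\mathrm E(s\mid X)=0$ and has finite covariance $F>0$. If $\theta_n\to\theta_t$ in probability and $h=\sqrt n(\theta_n-\theta_t)$, then

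$$C_n(\theta_n)-C_n(\theta_t)=h^Tn^{-1/2}\sum_{i=1}^ns_i-\tfrac12h^TFh+o_p(1+\|h\|^2).$$

**(C2)** If $C_n(\theta_n)\ge C_n(\theta_t)-O_p(1)$, then $\theta_n\to\theta_t$ in probability.

Neither condition involves envelopes. Condition (C1) is the usual Taylor expansion. It holds when $\log g$ has continuous, dominated second derivatives near $\theta_t$ and the score and information identities hold. Condition (C2) is consistency in the form established by Wald (1949). When $C_n$ is concave, as in one-parameter generalized linear models with canonical link, (C2) follows by applying (C1) at distance $\min(\|\theta_n-\theta_t\|,n^{-1/4})$ along the segment from $\theta_t$ to $\theta_n$.

Under these conditions $V=\mathrm{avar}(\sqrt n\widehat\beta)$ is the lower right $p\times p$ block of $F^{-1}$. The parameters $\alpha$ and $\beta$ are orthogonal when $F=\mathrm{diag}(F_{\alpha\alpha},V^{-1})$.

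### 2.2 Envelope estimators

If $\mathrm{span}(G)$ reduces $\Sigma$, then $G^TX$ and $G_0^TX$ are independent normal vectors. Maximizing their log-likelihood over their means and covariances leaves $-(n/2)J_n(G)$, up to a term free of $G$, where

$$J_n(G)=\log|G^TSG|+\log|G_0^TSG_0|-\log|S|.$$

This depends only on $\mathrm{span}(G)$. The envelope estimator $\widehat\beta_{\mathrm{env}}$ of Cook and Zhang (2015, equation (3.4)) is obtained by maximizing

$$L_n(\theta,G)=C_n(\theta)-\tfrac n2J_n(G)\quad\text{subject to }\beta\in\mathrm{span}(G). \tag{2.1}$$

Their theorem involves two further estimators. The estimator $\widehat\beta_\Gamma$ treats $\Gamma$ as known, and so adds the constraint $\mathrm{span}(G)=\mathcal E$. The estimator $\widehat\beta_\eta$ treats $\eta$ as known, and so adds the constraint $\beta=G\eta$. Since $G$ can be any orthonormal basis of its span, the latter is equivalent to adding $\|\beta\|=\|\eta\|$ to (2.1). Our proofs apply unchanged if the estimators only come within $o_p(1)$ of the respective suprema.

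### 2.3 The two envelopes

In the setting of Cook and Zhang (2015, Section 3.3), $\Gamma$ spans both $\mathcal E_\Sigma(\beta_t)$ and $\mathcal E_V(\beta_t)$. We need only the consequence that $\mathcal E$ reduces $V$. The next proposition shows that this is automatic in the usual cases. We say that the model has an intercept if a component $\alpha_1$ of $\alpha$ and the index $\beta^TX$ enter $g$ only through their sum.

**Proposition 1.** *Assume (1.1) and (C1). If $\mu=0$ or the model has an intercept, then $\mathcal E_V(\beta_t)=\mathcal E_\Sigma(\beta_t)$.*

Normality alone does not make the envelopes equal. For the regression through the origin $Y\mid X\sim N(\beta^TX,1)$, take $\beta_t=(1,0)^T$, $\mu=(1,2)^T$ and $\Sigma=6I_2-\mu\mu^T$. Then $V=I_2/6$, so $\mathcal E_V(\beta_t)$ is a line, while $\mathcal E_\Sigma(\beta_t)=\mathbb R^2$. We therefore keep this part of their setting explicit in Proposition 3.

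## 3 Asymptotic properties

### 3.1 The marginal likelihood and canonical correlations

Define the sample cross-correlation matrix

$$R=(G_0^TSG_0)^{-1/2}\,G_0^TSG\,(G^TSG)^{-1/2}.$$

Its singular values $r_j\in[0,1)$ are the sample canonical correlations between $G^TX$ and $G_0^TX$. The Schur complement formula for the determinant of $(G,G_0)^TS(G,G_0)$ gives

$$J_n(G)=-\log|I_u-R^TR|=-\sum_j\log(1-r_j^2). \tag{3.1}$$

Consequently,

$$J_n(G)\ge\|R\|^2,\qquad J_n(G)=\|R\|^2+O(\|R\|^4)\ \text{ as }R\to0. \tag{3.2}$$

These are the only properties of $J_n$ that the asymptotic analysis needs. The inequality controls the estimator globally, and the expansion turns a linear approximation of $R$ into a quadratic approximation of $J_n$.

### 3.2 Consistency

**Proposition 2.** *Assume (1.1), (C1) and (C2), with $u$ known. Let $(\widetilde\theta,\widetilde G)$ be the maximizer in any of the three problems of Section 2.2. Then $\widetilde\theta-\theta_t$ and $\widetilde G_0^T\Gamma$ are $O_p(n^{-1/2})$.*

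The reason is that the fixed vectors lying within $O_p(n^{-1/2})$ of $\mathrm{span}(\widetilde G)$ form a subspace that contains $\beta_t$ and reduces $\Sigma$. By Definition 1, this subspace contains the envelope.

### 3.3 Asymptotic normality and efficiency gain

The following is Proposition 4 of Cook and Zhang (2015). Their fourth moment condition on $Y$ is not needed once (C1) and (C2) hold.

**Proposition 3.** *Assume (1.1), (C1) and (C2), with $u$ known. Assume also that $\alpha$ and $\beta$ are orthogonal and that $\mathcal E$ reduces $V$. Then*

$$M=(\eta\otimes\Gamma_0^T)V^{-1}(\eta^T\otimes\Gamma_0)+\Omega\otimes\Omega_0^{-1}+\Omega^{-1}\otimes\Omega_0-2I_{u(p-u)}$$

*is positive definite, and $\sqrt n(\widehat\beta_{\mathrm{env}}-\beta_t)$ is asymptotically normal with mean $0$ and*

$$\begin{aligned}
\mathrm{avar}(\sqrt n\widehat\beta_{\mathrm{env}})
&=\mathrm{avar}(\sqrt n\widehat\beta_\Gamma)+\mathrm{avar}(\sqrt nQ\widehat\beta_\eta)\\
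&=PVP+(\eta^T\otimes\Gamma_0)M^{-1}(\eta\otimes\Gamma_0^T)\\
&\le V=\mathrm{avar}(\sqrt n\widehat\beta).
\end{aligned}$$

The proof shows that the first equality reflects a decomposition of the estimator itself,

$$\widehat\beta_{\mathrm{env}}=\widehat\beta_\Gamma+Q\widehat\beta_\eta+o_p(n^{-1/2}),$$

in which the two terms are asymptotically independent.

## 4 Discussion

Three features make the proof short. First, it works with the objective function that defines the estimator, from which $\Omega$ and $\Omega_0$ have already been eliminated. There is no redundant parameter, and by (3.2) no log-determinant has to be differentiated. Second, minimality of the envelope gives both the rate of the global maximizer and the invertibility of $M$. Neither a compactness argument nor a gap between the eigenvalues of $\Omega$ and $\Omega_0$ is required. Third, the approximating quadratic separates into two blocks, so a single expansion handles all three estimators.

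Orthogonality is only a convenience. Replacing $\alpha$ by $\alpha+F_{\alpha\alpha}^{-1}F_{\alpha\beta}(\beta-\beta_t)$ makes $F$ block diagonal and preserves (C1), (C2), $V$ and the estimators of $\beta$. Like the original theorem, our results concern fixed $p$, known $u$ and a correctly specified likelihood.

# Supplement: Proofs

## A Proofs

The main theorem is proved in Sections A.1 and A.2, which do not depend on Section A.3.

### A.1 Proposition 2

*Proof.* Since $S-\Sigma=O_p(n^{-1/2})$ and $\Gamma_0^T\Sigma\Gamma=0$, (3.2) gives $nJ_n(\Gamma)=O_p(1)$. The pair $(\theta_t,\Gamma)$ is feasible in all three problems, so

$$0\le\tfrac n2J_n(\widetilde G)\le C_n(\widetilde\theta)-C_n(\theta_t)+O_p(1).$$

By (C2), $\widetilde\theta$ is consistent. Then (C1), with $h=\sqrt n(\widetilde\theta-\theta_t)$, gives

$$nJ_n(\widetilde G)+h^TFh\le O_p(1+\|h\|)+o_p(\|h\|^2).$$

As $F>0$, both $h$ and $nJ_n(\widetilde G)$ are $O_p(1)$. By the inequality in (3.2), $\widetilde G_0^TS\widetilde G=O_p(n^{-1/2})$, and hence $\widetilde G_0^T\Sigma\widetilde G=O_p(n^{-1/2})$.

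Consider the linear subspace of nonrandom vectors

$$\mathcal N=\{x\in\mathbb R^p:\ \widetilde G_0^Tx=O_p(n^{-1/2})\}.$$

It contains $\beta_t$, because $\widetilde G_0^T\beta_t=\widetilde G_0^T(\beta_t-\widetilde\beta)$. It reduces $\Sigma$, because for $x\in\mathcal N$,

$$\widetilde G_0^T\Sigma x=(\widetilde G_0^T\Sigma\widetilde G)\,\widetilde G^Tx+(\widetilde G_0^T\Sigma\widetilde G_0)\,\widetilde G_0^Tx=O_p(n^{-1/2}).$$

Therefore $\mathcal E\subseteq\mathcal N$, that is, $\widetilde G_0^T\Gamma=O_p(n^{-1/2})$. □

### A.2 Proposition 3

*Proof.* **The matrix $M$.** Put $B=\eta^T\otimes\Gamma_0$ and $D=\Omega^{-1/2}\otimes\Omega_0^{1/2}-\Omega^{1/2}\otimes\Omega_0^{-1/2}$. Then $D$ is symmetric and $M=B^TV^{-1}B+D^2$. For $A\in\mathbb R^{(p-u)\times u}$ and $a=\mathrm{vec}(A)$,

$$Ba=\Gamma_0A\eta,\qquad Da=\mathrm{vec}\{\Omega_0^{-1/2}(\Omega_0A-A\Omega)\Omega^{-1/2}\}.$$

If $a^TMa=0$, then $A\eta=0$ and $A\Omega=\Omega_0A$. Since $\Sigma\Gamma=\Gamma\Omega$, the subspace $\{\Gamma y:Ay=0\}$ then contains $\beta_t$ and reduces $\Sigma$. It must be all of $\mathcal E$, so $A=0$. Thus $M>0$.

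Because $B=QB$ and $M\ge B^TV^{-1}B$, for every $x\in\mathbb R^p$,

$$x^TBM^{-1}B^Tx=\max_a\{2x^TBa-a^TMa\}\le\max_z\{2x^TQz-z^TV^{-1}z\}=x^TQVQx.$$

Since $\mathcal E$ reduces $V$, it follows that

$$PVP+BM^{-1}B^T\le PVP+QVQ=V. \tag{A.1}$$

For the same reason, with $N=\Gamma^TV^{-1}\Gamma$, we have $\Gamma N^{-1}\Gamma^T=PVP$ and $\Gamma^TV^{-1}B=0$.

**The central limit theorem.** Let

$$Z=n^{-1/2}\sum_{i=1}^ns_{\beta,i},\qquad W=\sqrt n\,\mathrm{vec}(\Omega_0^{-1/2}\Gamma_0^TS\Gamma\Omega^{-1/2}).$$

The vectors $\xi=\Omega^{-1/2}\Gamma^T(X-\mu)$ and $\xi_0=\Omega_0^{-1/2}\Gamma_0^T(X-\mu)$ are independent and standard normal, and $W=n^{-1/2}\sum_i\xi_i\otimes\xi_{0i}+o_p(1)$. The vector $\xi\otimes\xi_0$ has mean $0$ and identity covariance. It is uncorrelated with $s_\beta$ because $\mathrm E(s\mid X)=0$. Hence $(Z,W)$ is asymptotically normal with mean $0$ and covariance $\mathrm{diag}(V^{-1},I)$. Define

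$$d^*=N^{-1}\Gamma^TZ,\qquad a^*=M^{-1}(B^TZ-DW).$$

Then $(d^*,a^*)$ is asymptotically normal with mean $0$ and covariance $\mathrm{diag}(N^{-1},M^{-1})$.

**The quadratic expansion.** To coordinates $d\in\mathbb R^u$ and $a=\mathrm{vec}(A)$ associate

$$\begin{aligned}
G&=(\Gamma+\Gamma_0A/\sqrt n)(I+A^TA/n)^{-1/2},\qquad \beta=G(\eta+d/\sqrt n),\\
G_0&=(\Gamma_0-\Gamma A^T/\sqrt n)(I+AA^T/n)^{-1/2}.
\end{aligned} \tag{A.2}$$

The matrix $(G,G_0)$ is orthogonal and $\beta\in\mathrm{span}(G)$. Let $d$, $a$ and $\sqrt n(\alpha-\alpha_t)$ be any $O_p(1)$ random sequences. Multiplying out gives

$$\sqrt n(\beta-\beta_t)=\Gamma d+Ba+o_p(1) \tag{A.3}$$

and

$$\sqrt n\,G_0^TSG=\sqrt n\,\Gamma_0^TS\Gamma+\Omega_0A-A\Omega+o_p(1).$$

Since $G^TSG\to\Omega$ and $G_0^TSG_0\to\Omega_0$ in probability, $\sqrt n\,\mathrm{vec}(R)=W+Da+o_p(1)$. Now use (3.2) for $J_n$. For $C_n$, use (C1) together with $F=\mathrm{diag}(F_{\alpha\alpha},V^{-1})$ and $\Gamma^TV^{-1}B=0$. The result is

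$$\begin{aligned}
L_n&=c_n+(\Gamma d+Ba)^TZ-\tfrac12d^TNd-\tfrac12a^TB^TV^{-1}Ba-\tfrac12\|W+Da\|^2+o_p(1)\\
&=c_n'-\tfrac12(d-d^*)^TN(d-d^*)-\tfrac12(a-a^*)^TM(a-a^*)+o_p(1),
\end{aligned} \tag{A.4}$$

where $c_n$ and $c_n'$ depend on $\alpha$ and the data but not on $d$ or $a$.

**The three estimators.** Each maximizer $(\widetilde\theta,\widetilde G)$ has $O_p(1)$ coordinates. Indeed, by Proposition 2,

$$(\widetilde G_0^T\Gamma_0)(\widetilde G_0^T\Gamma_0)^T=I-\widetilde G_0^T\Gamma\Gamma^T\widetilde G_0\to I$$

in probability. So $A=-\sqrt n(\widetilde G_0^T\Gamma_0)^{-1}\widetilde G_0^T\Gamma$ exists with probability tending to one and is $O_p(1)$. The corresponding $G$ in (A.2) satisfies $\widetilde G_0^TG=0$, and so has the same span as $\widetilde G$. Proposition 2 also shows that $d=\sqrt n(G^T\widetilde\beta-\eta)$ and $\sqrt n(\widetilde\alpha-\alpha_t)$ are $O_p(1)$.

For $\widehat\beta_{\mathrm{env}}$, both $d$ and $a$ are free. For $\widehat\beta_\Gamma$, $a=0$ and $d$ is free. For $\widehat\beta_\eta$, the constraint is $\|\eta+d/\sqrt n\|=\|\eta\|$, so $a$ is free.

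Replace a free coordinate of a maximizer by its starred value, leaving the others unchanged. As $\theta_t$ is interior, the new point is feasible with probability tending to one, so $L_n$ cannot increase. Since $N>0$ and $M>0$, (A.4) forces that coordinate to be within $o_p(1)$ of its starred value. Substituting in (A.3), and using $Q\beta_t=0$ and $Q\Gamma=0$, we obtain

$$\begin{aligned}
\sqrt n(\widehat\beta_\Gamma-\beta_t)&=\Gamma d^*+o_p(1),\\
\sqrt n\,Q\widehat\beta_\eta&=Ba^*+o_p(1),\\
\sqrt n(\widehat\beta_{\mathrm{env}}-\beta_t)&=\Gamma d^*+Ba^*+o_p(1).
\end{aligned}$$

The limits of $\Gamma d^*$ and $Ba^*$ are independent centered normal vectors with covariances $PVP$ and $BM^{-1}B^T$. This proves asymptotic normality and both equalities. The inequality is (A.1). □

### A.3 Proposition 1

*Proof.* Write $\beta=\beta_t$. The claim is trivial if $\beta=0$ or $p=1$, so assume otherwise. We have $s_\beta=\ell X$, where $\ell$ is the derivative of $\log g$ with respect to the index $\beta^TX$. Put

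$$T=\frac{\beta^T(X-\mu)}{\beta^T\Sigma\beta},\qquad e=X-\mu-T\Sigma\beta.$$

By (1.1), $e$ is independent of $(Y,T)$, with mean $0$ and nonzero covariance $\Sigma-\Sigma\beta\beta^T\Sigma/(\beta^T\Sigma\beta)$. Both $\ell$ and $s_\alpha$ are functions of $(Y,T)$, and

$$s_\beta=\ell\mu+\ell T\,\Sigma\beta+\ell e.$$

Conditioning on $(Y,T)$ gives $\mathrm E(\ell^2)\,\mathrm E\|e\|^2\le\mathrm E\|s_\beta\|^2<\infty$, so all three terms are square integrable. Also $\mathrm E(\ell^2)>0$, since $F>0$.

By block inversion, $V^{-1}$ is the covariance of the residual from the linear projection of $s_\beta$ on $s_\alpha$. The term $\ell\mu$ leaves no residual, because either $\mu=0$ or $\ell$ is a component of $s_\alpha$. The term $\ell e$ is uncorrelated with $s_\alpha$ and with $\ell T$. Hence $V^{-1}=\mathrm E(\ell^2)\Sigma+c\,\Sigma\beta\beta^T\Sigma$ for some scalar $c$. Inverting this rank-one update gives

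$$V=\Sigma^{-1}/\mathrm E(\ell^2)+c'\beta\beta^T$$

for some scalar $c'$. A subspace containing $\beta$ therefore reduces $V$ if and only if it reduces $\Sigma^{-1}$, or equivalently $\Sigma$. The two envelopes are thus intersections of the same family of subspaces. □
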